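\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\vc}{\operatorname{vc}(\mathcal G)}

\title{Exact calibration of critical surfaces is \#P-hard\\ for ordered contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local dependence can be detected by comparing the empirical quantile dependence function with two critical surfaces. In the post-hoc test of Ćmiel and Gibas, all points share one local significance level, which is adjusted by simulation to give a prescribed global level. The analogous univariate bands can be calibrated exactly in polynomial time, so it is natural to ask whether the simulation can be dispensed with.

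We give a negative answer for the unsmoothed test on arbitrary product grids, which arise from tied or ordinal data. Computing the global level at any fixed rational local level is \#P-hard, even when time polynomial in the sample size $n$ is allowed. So is computing the p-value, or the local level for a global level given as input, even when the p-value or global level lies in a prescribed interval. For $k$ cuts on each axis, the known running time $n^{O(k)}$ cannot be reduced to $n^{o(k/\log k)}$ under the randomized exponential time hypothesis. When the margins are written in binary, finding the critical surfaces is \#P-hard at every fixed rational global level, such as $5\%$. These worst-case results do not cover the complete grid of an untied sample or the smoothed test.
\end{abstract}

\tableofcontents

\section{Introduction}

A rejection of independence is usually followed by the question of where the dependence lies. Answering it requires many local tests, and their joint error probability has to be known. Rank tests are attractive here because this probability does not depend on the marginal distributions. In principle it can be calculated exactly for every sample size.

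Several local procedures compare the number of observations in a quadrant with its expected value. \citet{Plaisier} display hypergeometric p-values over a grid of cut points. \citet{CL} build acceptance regions for the quantile dependence function of \citet{Ledwina}. \citet{Medovikov} studies related maps and calibrates them by random permutations, allowing for ties.

Our starting point is the work of \citet{CG}. Their critical surfaces are pointwise null quantiles with a common local level $\eta$, taken as large as the global level $\alpha$ permits. They note that this value is hard to obtain and approximate it by a Monte Carlo method, with $10^6$ replications in their examples. For a univariate empirical distribution function no simulation is needed, since crossing probabilities satisfy polynomial-time recursions \citep{Noe,MNS}. Exact methods also exist when one of the two variables is binary \citep{Boulesteix}. For larger tables one can proceed as in the network algorithm of \citet{MP}, but the cost is exponential in the number of categories. We ask whether this cost is necessary.

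The closest lower bounds known to us concern counting contingency tables with given margins \citep{DKM} and the permutation p-value of Pearson's correlation \citep{Droz}. Both exploit numbers with many digits, in the margins or in the data. Critical surfaces leave much less freedom. There are no scores to choose, and the boundary cannot be designed either: it consists of hypergeometric quantiles of one fixed order, imposed at every point of a product grid. Only the cuts on the two axes can vary.

We show that the cuts alone can encode any graph, with a sample of polynomial size. The graph is stored in the way the quantiles are rounded to integers. Counting modulo a prime then removes most outcomes, and the remaining ones count the vertex covers of the graph. Recovering a count from its residues in this way is a method of \citet{BW}, and blocks of size $-1$ modulo a prime appear in \citet{DP}. Both papers deal with linear extensions of partial orders. A further argument tunes the global level with exponential precision and shows that, for margins written in binary, the surfaces themselves are hard to find at a fixed level such as $5\%$. All results concern the unsmoothed test with the grid as part of the input.

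Section 2 defines the test on a grid and Section 3 states the lower bounds. The hard grids are constructed in Section 4. Section 5 compares the bounds with what exact recursion and simulation achieve. The remaining proofs are collected in Section 6.

\section{Critical surfaces on a grid}

Consider a bivariate sample of size $n$ with continuous margins. Let $\sigma(a)$ be the second rank of the observation whose first rank is $a$. Under the independence hypothesis $H_0$ the permutation $\sigma$ is uniform, and probabilities below refer to this law. Put
\[
N(i,j)=\#\{a\le i:\sigma(a)\le j\},\qquad \lambda=ij/n .
\]
The empirical quantile dependence function $q_n$ satisfies
\[
\sqrt n\,q_n(i/n,j/n)=\frac{N(i,j)-\lambda}{\sqrt{\lambda(1-i/n)(1-j/n)}},
\]
so we may express the surfaces on the scale of the counts $N$.

\begin{fact}\label{f:poisson}
The variable $N(i,j)$ is hypergeometric, with mean $\lambda$ and variance at most $\lambda$. Its total variation distance from the Poisson law with mean $\lambda$ is at most $(i+j)/(n-1)$ \citep[Theorem 6.A]{BHJ}.
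\end{fact}

For $\eta\in(0,1)$ the lower and upper surfaces are
\[
L_\eta(i,j)=\max\{x\in\mathbb Z:P(N(i,j)<x)\le\eta/2\},\quad
U_\eta(i,j)=\min\{x\in\mathbb Z:P(N(i,j)>x)\le\eta/2\}.
\]
Both are nondecreasing in $i$ and $j$. A count $x$ lies outside $[L_\eta(i,j),U_\eta(i,j)]$ exactly when its local p-value
\[
\pi_{ij}(x)=2\min\{P(N(i,j)\le x),\,P(N(i,j)\ge x)\}
\]
is at most $\eta$.

A \textit{grid} is a triple $\Gamma=(n,I,J)$ with nonempty sets of cuts $I,J\subset\{1,\dots,n-1\}$. Let $\pi_{\min}$ be the minimum of $\pi_{ij}(N(i,j))$ over $I\times J$. The \textit{global level} and the \textit{local significance level} are
\[
\Lambda_\Gamma(\eta)=P(\pi_{\min}\le\eta),\qquad
\eta_\Gamma(\alpha)=\sup\{\eta\in[0,\alpha]:\Lambda_\Gamma(\eta)\le\alpha\}.
\]
For $I=J=\{1,\dots,n-1\}$ this is formula (2) of \citet{CG}. The \textit{critical surfaces at level $\alpha$} are $L_\eta,U_\eta$ for $\eta$ just below $\eta_\Gamma(\alpha)$. The p-value of a sample is $\Lambda_\Gamma$ evaluated at the observed $\pi_{\min}$. Since $\Lambda_\Gamma$ is a nondecreasing right-continuous step function,
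\begin{equation}\label{e:equiv}
\Lambda_\Gamma(\eta)\le\alpha\iff\eta<\eta_\Gamma(\alpha),\qquad\text{for }0<\eta<\alpha .
\end{equation}

\begin{remark}
A grid describes the margins of a contingency table with ordered categories. For tied or ordinal data, $I$ and $J$ are the cumulative marginal frequencies, and $I\times J$ consists of all interior points at which $N$ can be observed. Conditionally on the margins, these counts have the null law used above. In this situation the grid is imposed by the data.
\end{remark}

\section{The lower bounds}

Hardness is understood with respect to polynomial-time Turing reductions. A polynomial-time algorithm for a \#P-hard problem would solve every counting problem in \#P in polynomial time, and in particular would give $\mathrm P=\mathrm{NP}$. In the first theorem $n$ is written in unary, as it is when the observations are listed one by one.

\begin{theorem}\label{t:main}
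Fix $0<\alpha_1<\alpha_2<1$. With $n$ in unary, each of the following problems is \#P-hard.
\begin{enumerate}
\item[(i)] Given a grid $\Gamma$, compute $\Lambda_\Gamma(\eta)$. Here $\eta\in(0,1)$ is any fixed rational number.
\item[(ii)] Given a grid $\Gamma$ and a rational $\alpha\in(\alpha_1,\alpha_2)$ written in binary, compute $\eta_\Gamma(\alpha)$.
\item[(iii)] Given an ordered contingency table whose p-value lies in $(\alpha_1,\alpha_2)$, compute this p-value.
\end{enumerate}
\end{theorem}

The reduction uses few cuts, and so it also bounds the running time. The randomized exponential time hypothesis states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $r$ variables in time $O(2^{cr})$.

\begin{cor}\label{c:eth}
Let $k=\max(|I|,|J|)$. Under the randomized exponential time hypothesis, no problem in Theorem~\ref{t:main} can be solved in time $n^{o(k/\log k)}$ multiplied by a polynomial in the input length.
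\end{cor}

Replacing the surfaces by a constant threshold for $|q_n|$ does not remove the difficulty.

\begin{cor}\label{c:const}
For every fixed rational $z>0$, computing $P\big(\max_{I\times J}\sqrt n\,|q_n(i/n,j/n)|>z\big)$ from a grid with $n$ in unary is \#P-hard.
\end{cor}

In Theorem~\ref{t:main} either the answer or the level $\alpha$ has many digits. In applications $\alpha$ is fixed and only the integer thresholds are wanted. This problem is also hard when the margins are given as ordinary binary numbers.

\begin{theorem}\label{t:fixed}
Fix a rational $\alpha\in(0,1)$. Computing the critical surfaces at level $\alpha$ from a grid $(n,I,J)$ written in binary is \#P-hard.
\end{theorem}

\begin{remark}
Some freedom in the grid is necessary in Theorem~\ref{t:main}. For the complete grid, or any other grid determined by $n$, the whole function $\Lambda_\Gamma$ can be tabulated in $n^{O(1)}$ bits. Hardness in that case would give $\mathrm{NP}\subset\mathrm{P/poly}$ and collapse the polynomial hierarchy \citep{KL}. We do not know whether Theorem~\ref{t:fixed} holds with $n$ in unary. We prove nothing about the cell averages $q_{k,n}$ of \citet{CG}.
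\end{remark}

\section{Examples of hard grids}\label{s:grids}

Fix a rational $\eta\in(0,1)$ and put
\[
z=\Phi^{-1}(1-\eta/2)>0,\qquad \phi_\pm(\lambda)=\lambda\pm z\sqrt\lambda+\frac{z^2+2}{6}.
\]
In the region we use, the surfaces are essentially the integer parts of $\phi_\pm(ij/n)$.

Let $\mathcal G$ be a simple graph with $m_1$ vertices and $m_2\ge1$ edges. Put $m=\max(m_1,m_2)$ and let $\vc$ be the number of vertex covers. We write $s\in t$ when the vertex $s$ is an end of the edge $t$. We assume that $m$ is sufficiently large. The symbols $O$ and $o$ refer to $m\to\infty$ at fixed significance levels and are uniform in all other choices. Put
\[
M=m^7,\qquad Z=m^{12},\qquad \nu=Z^{10},\qquad V=2Z^2,
\]
and let $p$ be a prime in $(V,2V)$. We have not tried to make these exponents small.

\subsection{Labels of vertices and edges}

By the prime number theorem there are distinct primes $r_1,\dots,r_{m_1}$ in $[m^2,3m^2/2]$. For a vertex $s$ and an edge $t=\{s',s''\}$ define
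\[
\xi_s=4s+\frac1{r_s},\qquad \zeta_t=r_{s'}r_{s''}-\frac12,\qquad \theta_{st}=\xi_s\zeta_t,\qquad \gamma=\frac{3}{10m^2}.
\]
Number the edges so that $\zeta_t$ increases. We have $\xi_s\le5m$, $\zeta_t\le3m^4$, $\xi_{s+1}-\xi_s\ge3$ and $\zeta_{t+1}-\zeta_t\ge1$. The mixed second differences of $\theta_{st}$ are thus at least $3$. Hence $\lfloor\theta_{st}\rfloor$ has positive mixed second differences, and it is nondecreasing in each index.

The number $4s\zeta_t$ is an integer. Therefore the fractional part of $\theta_{st}$ equals $1-1/(2r_s)$ if $s\in t$, and lies in $[1/(2r_s),\,1-3/(2r_s)]$ otherwise. Since $1/(3m^2)\le1/(2r_s)\le1/(2m^2)$, for $c\in\{0,1,2\}$ we obtain
\begin{equation}\label{e:round}
\operatorname{dist}(\theta_{st}+c\gamma,\mathbb Z)\ge\frac1{30m^2},\qquad
\lfloor\theta_{st}+c\gamma\rfloor=\lfloor\theta_{st}\rfloor+1(c=2,\ s\in t).
\end{equation}

\subsection{Positions of the cuts}

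For $0\le x\le6m^8$ and $0\le y\le1$ let
\[
\psi_\pm(x,y)=\phi_\pm\big((Z+x)(Z+y)\big),\quad f_\pm(x)=\psi_\pm(x,0),\quad g_\pm(y)=\psi_\pm(0,y)-\psi_\pm(0,0).
\]
Direct calculation gives
\begin{equation}\label{e:slopes}
f_\pm',\,g_\pm'=(1+o(1))Z,\qquad f_+-f_-=(2z+o(1))Z,\qquad 0\le g_+(y)-g_-(y)\le zy .
\end{equation}
Moreover $\partial_x\partial_y\psi_\pm=1+O(1/Z)$, so that
\begin{equation}\label{e:bilinear}
\psi_\pm(x,y)=f_\pm(x)+g_\pm(y)+xy\,(1+O(1/Z)).
\end{equation}

The vertex $s$ receives the row indices $a=3s-2,3s-1,3s$, and the edge $t$ receives the column indices $b=3t-2,3t-1,3t$. From now on $s=\lceil a/3\rceil$ and $t=\lceil b/3\rceil$. Let $e_a=1$ for a middle index, that is for $a\equiv2\pmod 3$, and let $e_a=0$ otherwise.

Fix an integer $K_0>2z$ and put $K=K_0Z$. Choose integers $A_{3s-2}$ and $B_{3t-2}$ within distance $1$ of $f_+(M\xi_s)$ and $g_+(\zeta_t/M)$, respectively, and set
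\[
A_{3s-1}=A_{3s-2}+K+1,\quad A_{3s}=A_{3s-1}+K,\qquad
B_{3t-1}=B_{3t-2}+3,\quad B_{3t}=B_{3t-1}+2 .
\]
Define $x_a,x_a',y_b,y_b'$ by
\begin{align*}
f_+(x_a)&=A_a, & f_-(x_a')&=A_a-1-(1-\gamma)e_a,\\
g_+(y_b)&=B_b, & g_-(y_b')&=B_b+1-(1-\gamma)e_b .
\end{align*}
By \eqref{e:slopes} the solutions exist and are unique, with $x_a,x_a'=M\xi_s+O(1)$ and $y_b,y_b'=\zeta_t/M+O(1/Z)$. The same relations give
\[
x_a'-x_a=2z+o(1),\qquad x_{a+1}-x_a\ge K_0-o(1),
\]
\[
\frac{\gamma}{2Z}\le y_b'-y_b\le\frac{1+o(1)}Z,\qquad y_{b+1}-y_b\ge\frac{2-o(1)}Z .
\]
In particular, $A_a$ and $B_b$ are increasing. Both $x_ay_b$ and $x_a'y_b'$ equal $\theta_{st}+O(m^{-3})$, so \eqref{e:bilinear} yields
\begin{equation}\label{e:values}
\begin{aligned}
\psi_+(x_a,y_b)&=A_a+B_b+\theta_{st}+O(m^{-3}),\\
\psi_-(x_a',y_b')&=A_a+B_b-e_a-e_b+\theta_{st}+(e_a+e_b)\gamma+O(m^{-3}).
\end{aligned}
\end{equation}

\subsection{Residues of the cuts}

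Choose integers $i_a,i_a',j_b,j_b'$ within distance $p$ of $\nu(Z+x_a)$, $\nu(Z+x_a')$, $\nu(Z+y_b)$, $\nu(Z+y_b')$, respectively, such that modulo $p$
\[
i_a'\equiv i_a\equiv-a,\qquad j_b'\equiv j_b,\qquad
j_b-j_{b-1}\equiv\begin{cases}5&\text{if }3\mid b,\\-1&\text{otherwise,}\end{cases}
\]
where $j_0=0$. The gaps found above, multiplied by $\nu$, are much larger than $p$. Hence $i_1<i_1'<i_2<\cdots$ and $j_1<j_1'<j_2<\cdots$. Denote these two sets of cuts by $I_1$ and $J$, and their largest elements by $i_*$ and $j_*$. Choose $n\in[\nu^2,\nu^2+p)$ with $n\equiv i_*+j_*\pmod p$. At a point $(i,j)\in I_1\times J$ that comes from $(x,y)$,
\begin{equation}\label{e:means}
ij/n=(Z+x)(Z+y)+O(Z^{-7})=Z^2+O(Zm^8),\qquad (i+j)/n=O(Z^{-9}).
\end{equation}

One more row cut will control the global level. Let $\ell_0$ be the largest multiple of $p$ in $[0,n]$ for which $\eta_0=2P(N(\ell_0,j_1)\ge1)$ does not exceed $\eta$. Adding $p$ rows raises this probability by at most $pj_1/n=O(Z^{-7})$, so $\ell_0>0$. Also $1/2<P(N(\ell_0,j_1)=0)\le e^{-\ell_0j_1/n}$, which gives $\ell_0j_1/n<1$ and $\ell_0<i_1$. Together with Fact~\ref{f:poisson}, this shows that
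\begin{equation}\label{e:ell}
\eta-Z^{-3}\le\eta_0\le\eta,\qquad e^{-\ell_0j_1/n}=1-\eta/2+o(1).
\end{equation}
Our grids are
\[
\Gamma_\ell=(n,\{\ell\}\cup I_1,J),\qquad 0<\ell\le\ell_0,\quad p\mid\ell .
\]
They have $n=m^{O(1)}$ and at most $6m+1$ cuts on each axis. All real numbers in the construction are needed to $O(\log m)$ digits only, so the grids can be built in polynomial time.

Call $\eta'$ \textit{admissible} if $\eta-Z^{-3}\le\eta'\le\eta$. Since $j_*/j_1\to1$, we have $P(N(\ell,j)=0)\ge1-\eta/2-o(1)>\eta/2$ for $j\in J$. Thus, for admissible $\eta'$,
\begin{equation}\label{e:zero}
L_{\eta'}(\ell,j)=0\le U_{\eta'}(\ell,j),\qquad j\in J .
\end{equation}

The counts on the grid depend only on $\sigma^{-1}(1),\dots,\sigma^{-1}(j_*)$, which are drawn from $\{1,\dots,n\}$ without replacement. Let $\Lambda^\circ_{\Gamma_\ell}(\eta')$ be the probability of crossing the same surfaces when they are drawn with replacement. The next two propositions are proved in Section~\ref{s:proofs}.

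\begin{prop}\label{p:mod}
Let $\eta'$ be admissible. Given either $\Lambda_{\Gamma_\ell}(\eta')$ or $\Lambda^\circ_{\Gamma_\ell}(\eta')$, one can compute $\vc$ modulo $p$ in time polynomial in $m$.
\end{prop}

\begin{prop}\label{p:level}
Let $\eta'$ be admissible and let $j\in J$. Multiply $n$ and all row cuts of $\Gamma_\ell$ by an integer $\tau\ge1$. The probability that $N(\tau\ell,j)=0$ and that $L_{\eta'}\le N\le U_{\eta'}$ on $\tau I_1\times J$ equals
\[
(1-\eta)e^{-\ell j_1/n}+o(1).
\]
\end{prop}

\section{The algorithms}

Two standard methods show how far the lower bounds could be strengthened. The first is a recursion in the spirit of \citet{MP}. It shows that the exponent in Corollary~\ref{c:eth} is optimal up to the factor $\log k$.

\begin{prop}
The problems of Theorem~\ref{t:main} can be solved in time $n^{O(\min(|I|,|J|))}$ multiplied by a polynomial in the input length.
\end{prop}

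\begin{proof}
By symmetry assume $|J|\le|I|$. Reveal $\sigma(1),\sigma(2),\dots$ and record how many values have fallen in each of the $|J|+1$ intervals cut out by $J$. This is a Markov chain with at most $(n+1)^{|J|+1}$ states. Stopping it when a surface is crossed at a time $i\in I$ gives $\Lambda_\Gamma(\eta)$. To find $\eta_\Gamma(\alpha)$, repeat this for each attainable local p-value. There are fewer than $n^3$ of them.
\end{proof}

The second method is simulation, as in \citet{CG}. Let $\widehat\Lambda$ be the empirical distribution function of $MC$ independent null replications of $\pi_{\min}$. Define $\widehat\eta(\alpha)$ by putting $\widehat\Lambda$ in place of $\Lambda_\Gamma$.

\begin{prop}
Let $\delta\in(0,1)$ and $MC\ge2n^6\delta^{-2}\log(2/\delta)$. For every grid there is a set of Lebesgue measure at most $\delta$ such that, with probability at least $1-\delta$, we have $\widehat\eta(\alpha)=\eta_\Gamma(\alpha)$ for all $\alpha$ outside this set.
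\end{prop}

\begin{proof}
Put $\varepsilon=\delta/(2n^3)$ and exclude the points within $\varepsilon$ of one of the at most $n^3$ values of $\Lambda_\Gamma$. By \citet{Massart}, $\sup|\widehat\Lambda-\Lambda_\Gamma|\le\varepsilon$ with probability at least $1-2\exp(-2\varepsilon^2MC)\ge1-\delta$. On this event, for every remaining $\alpha$, the inequalities $\widehat\Lambda(\eta)\le\alpha$ and $\Lambda_\Gamma(\eta)\le\alpha$ are equivalent.
\end{proof}

Thus, on each grid, polynomially many replications give the exact local level for most $\alpha$. Theorem~\ref{t:main}(ii) shows that obtaining it for every $\alpha$ is as hard as counting.

\section{Proof of Theorems \ref{t:main}, \ref{t:fixed} and Corollaries \ref{c:eth}, \ref{c:const}}\label{s:proofs}

Vertex covers are the complements of independent sets and the solutions of a monotone 2-CNF formula. We use the following known results.

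\begin{fact}\label{f:vc}
Computing $\vc$ is \#P-complete \citep{Valiant}. Under the randomized exponential time hypothesis it cannot be done in time $\exp(o(m_2))$, where $m_2$ is the number of edges \citep{Dell}.
\end{fact}

The interval $(V,2V)$ contains at least $m+1$ primes, and they can be found in polynomial time. Since $\vc\le2^m$, the Chinese remainder theorem recovers $\vc$ from its residues modulo these primes. It is therefore enough, for each $p$, to obtain one of the probabilities in Proposition~\ref{p:mod}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $\Gamma=\Gamma_{\ell_0}$. Part (i) follows from Proposition~\ref{p:mod} with $\eta'=\eta$.

For the other parts choose a rational $\eta$ such that
\[
\alpha_0=1-(1-\eta)(1-\eta/2)\in(\alpha_1,\alpha_2),
\]
and note that $\alpha_0>\eta$. If $\eta_0\le\eta'\le\eta$, then $U_{\eta'}(\ell_0,j_1)=0$. By \eqref{e:zero}, the acceptance event then lies between the events of Proposition~\ref{p:level} with $j=j_*$ and $j=j_1$, for $\tau=1$. Hence \eqref{e:ell} gives
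\begin{equation}\label{e:limit}
\Lambda_\Gamma(\eta')=\alpha_0+o(1),\qquad \eta_0\le\eta'\le\eta .
\end{equation}

Fix rationals with $\max(\eta,\alpha_1)<\alpha_1'<\alpha_0<\alpha_2'<\alpha_2$. By \eqref{e:limit}, $\Lambda_\Gamma(\eta)$ lies in $(\alpha_1',\alpha_2')$. By \eqref{e:equiv}, a solution of (ii) compares it with any rational in this interval. As $\Lambda_\Gamma(\eta)$ is a multiple of $1/n!$, bisection determines it in $O(n\log n)$ steps. This proves (ii).

For (iii) we construct a table with grid $\Gamma$ and $\pi_{\min}=\eta_0$. The cuts divide $(0,i_*]$ into row bands $R$ and $(0,j_*]$ into column bands $S$. In the first row band put $1$ in the first of these cells and $0$ in the others. In every other cell $R\times S$ put $\lfloor|R||S|/n\rfloor$. Complete the last row and column of the table to match the margins. Their entries are nonnegative because $i_*,j_*=o(n)$.

On $I_1\times J$ the counts of this table are $ij/n+O(m^2)$. By \eqref{e:means} and Fact~\ref{f:poisson}, their local p-values tend to $1$. At $(\ell_0,j)$ the count is $1$ and the local p-value is $2P(N(\ell_0,j)\ge1)$, whose minimum over $J$ is $\eta_0$. The p-value of the table is therefore $\Lambda_\Gamma(\eta_0)$. It lies in $(\alpha_1,\alpha_2)$ by \eqref{e:limit}, and Proposition~\ref{p:mod} applies.
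\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:eth}]
After removing isolated vertices we have $m\le2m_2$. The reductions make polynomially many queries, each with $n=m^{O(1)}$ and $6m\le k\le6m+1$. An algorithm with the stated running time would compute $\vc$ in time $\exp(o(m_2))$, contrary to Fact~\ref{f:vc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
Choose a rational $\eta$ slightly below $\alpha$, so that
\begin{equation}\label{e:bracket}
(1-\eta)\sqrt{1-\eta/2}<1-\alpha<1-\eta .
\end{equation}
Consider the numbers $2P(N(i,j)\le x)$ and $2P(N(i,j)\ge x)$ for $(i,j)\in I_1\times J$ and integers $0\le x\le V+1$. There are $O(m^2Z^2)$ of them. We can thus find in polynomial time an admissible rational $\eta'$ at distance at least $Z^{-6}$ from all of them. By Chebyshev's inequality, the surfaces $L_{\eta'},U_{\eta'}$ lie in $[0,V]$ on $I_1\times J$.

Put $\tau=n^{j_*+2}$ and $D=\lceil p/(1-\alpha)\rceil$. For $\ell\le\ell_0/2$ and an integer $0\le d\le D\tau$, let $\Gamma_{\ell,d}$ be obtained from $\Gamma_\ell$ by replacing $n$ with $\tau n+d$ and each row cut $i$ with $\tau i+d$. These grids have polynomial length in binary.

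The replacement changes the mean of each count by at most $Dj_*/n=O(Z^{-7})$. The total variation distance between two Poisson laws is at most the difference of their means. By Fact~\ref{f:poisson}, the law of each count therefore changes by $O(Z^{-7})$. By the choice of $\eta'$, the surfaces at the points coming from $I_1\times J$ do not change. At the first row cut, a count is positive with probability at most $1-\sqrt{1-\eta/2}+o(1)<\eta'/2$. Both surfaces vanish there, for $\Gamma_{\ell,d}$ as well as for $\Gamma_\ell$.

We thus know $L_{\eta'},U_{\eta'}$ on all the grids $\Gamma_{\ell,d}$. Put $P_{\ell,d}=1-\Lambda_{\Gamma_{\ell,d}}(\eta')$. By \eqref{e:equiv}, $P_{\ell,d}\ge1-\alpha$ holds if and only if the critical surfaces at level $\alpha$ lie between $L_{\eta'}$ and $U_{\eta'}$. An algorithm for the critical surfaces therefore decides this inequality.

First let $d=0$. By Proposition~\ref{p:level}, \eqref{e:ell} and \eqref{e:bracket}, the inequality holds for $\ell=p$ and fails for the largest allowed $\ell$. We find an $\ell$ for which it holds while it fails for $\ell+p$. The expected count in the $\tau p$ additional rows is $pj_*/n$, and so
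\begin{equation}\label{e:coarse}
1-\alpha\le P_{\ell,0}<1-\alpha+pj_*/n .
\end{equation}

Now keep this $\ell$ and vary $d$. Acceptance requires $\sigma^{-1}(1),\dots,\sigma^{-1}(j_*)$ to avoid the first $d$ rows. Given that they do, the counts have the same joint law as for $d=0$. Hence
\[
P_{\ell,d}=c_dP_{\ell,0},\qquad c_d=\prod_{j=0}^{j_*-1}\frac{\tau n-j}{\tau n+d-j}.
\]
We have $c_{D\tau}\le(1+D/n)^{-j_*}\le(1+Dj_*/n)^{-1}$, so \eqref{e:coarse} gives $P_{\ell,D\tau}<1-\alpha$. Bisection finds $d$ with $c_dP_{\ell,0}\ge1-\alpha>c_{d+1}P_{\ell,0}$. Since $c_{d+1}/c_d=1-j_*/(\tau n+d+1)\ge1-1/\tau$, the computable number $(1-\alpha)/c_d$ is within $1/\tau$ of $P_{\ell,0}$.

Finally, drawing $j_*$ of the $\tau n$ rows with replacement changes any probability by at most $j_*^2/(\tau n)\le n/\tau$. With replacement the factor $\tau$ does not affect the law of the counts. We therefore know $1-\Lambda^\circ_{\Gamma_\ell}(\eta')$ to within $(n+1)/\tau<n^{-j_*}/2$. This probability is a multiple of $n^{-j_*}$, so we know it exactly, and Proposition~\ref{p:mod} applies.
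\end{proof}

The remaining arguments need the surfaces to within a small fraction of one observation. This is supplied by the following proposition, whose proof comes last.

\begin{prop}\label{p:quant}
For fixed $\eta$ there are constants $C,\lambda_0$ with the following property. If $\lambda=ij/n\ge\lambda_0$, $(i+j)/n\le1/\lambda$ and $|\eta'-\eta|\le1/\lambda$, then, with $\delta=C/\sqrt\lambda$,
\[
\lfloor\phi_+(\lambda)-\delta\rfloor\le U_{\eta'}(i,j)\le\lfloor\phi_+(\lambda)+\delta\rfloor,\qquad
\lfloor\phi_-(\lambda)-\delta\rfloor\le L_{\eta'}(i,j)\le\lfloor\phi_-(\lambda)+\delta\rfloor .
\]
\end{prop}

\subsection{Proof of Proposition \ref{p:mod} and Corollary \ref{c:const}}

By \eqref{e:means}, Proposition~\ref{p:quant} applies on $I_1\times J$. Its error and the errors in \eqref{e:values} and \eqref{e:means} add up to $O(m^{-3})$, which is below the margin in \eqref{e:round}. With $u_{ab}=A_a+B_b+\lfloor\theta_{st}\rfloor$ we obtain
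\begin{equation}\label{e:surf}
U_{\eta'}(i_a,j_b)=u_{ab},\qquad L_{\eta'}(i_a',j_b')=u_{ab}-e_a-e_b+e_ae_b\,1(s\in t).
\end{equation}

Let $R$ and $S$ again run over the bands into which the cuts divide $(0,i_*]$ and $(0,j_*]$. A permutation gives a matrix $T=(T_{RS})$ of cell counts, with row sums $T_{R\cdot}$, column sums $T_{\cdot S}$ and total $|T|$. Call a nonnegative integer matrix \textit{accepted} if its cumulative sums lie between the surfaces. Every accepted matrix has $|T|\le U_{\eta'}(i_*,j_*)\le V<p$.

Write $(x)_r=x(x-1)\cdots(x-r+1)$. The number of permutations with matrix $T$ is
\[
\frac{\prod_R(|R|)_{T_{R\cdot}}\prod_S(|S|)_{T_{\cdot S}}}{\prod_{R,S}T_{RS}!}\cdot(n-j_*)_{i_*-|T|}\cdot(n-i_*)!\,.
\]
The first factor places the points in $(0,i_*]\times(0,j_*]$. The second sends the unused rows of $(0,i_*]$ to columns beyond $j_*$, and the third assigns the remaining rows. Consequently,
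\begin{equation}\label{e:sums}
\frac{n!\,(1-\Lambda_{\Gamma_\ell}(\eta'))}{(n-i_*)!\,(n-j_*)_{i_*-V}}=\sum_{T\text{ accepted}}W(T),\qquad
n^{j_*}(1-\Lambda^\circ_{\Gamma_\ell}(\eta'))=\sum_{T\text{ accepted}}W^\circ(T),
\end{equation}
where
\begin{align*}
W(T)&=\frac{\prod_R(|R|)_{T_{R\cdot}}\prod_S(|S|)_{T_{\cdot S}}}{\prod_{R,S}T_{RS}!}\,(n-i_*-j_*+V)_{V-|T|},\\
W^\circ(T)&=\frac{\prod_R|R|^{T_{R\cdot}}\prod_S(|S|)_{T_{\cdot S}}}{\prod_{R,S}T_{RS}!}\,(n-i_*)^{j_*-|T|}.
\end{align*}
The second identity counts maps from $\{1,\dots,j_*\}$ to $\{1,\dots,n\}$ in the same way. All these weights are integers.

We reduce \eqref{e:sums} modulo $p$. The denominators $T_{RS}!$ are invertible. The last factors are congruent to $V!/|T|!$ and $(3m_2)^{j_*-|T|}$, and are invertible too. The bands $(0,\ell]$, $(i_a,i_a']$ and $(j_b,j_b']$ have lengths divisible by $p$. Both weights therefore vanish modulo $p$ unless these bands are empty.

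Deleting the empty bands leaves a $3m_1\times3m_2$ matrix $(T_{ab})$, with cumulative sums $\overline T_{ab}$. The conditions at the cut $\ell$ hold by \eqref{e:zero}. At all four points of $\{i_a,i_a'\}\times\{j_b,j_b'\}$ the count is $\overline T_{ab}$. By monotonicity of the surfaces and \eqref{e:surf}, acceptance is equivalent to
\begin{equation}\label{e:slack}
0\le u_{ab}-\overline T_{ab}\le e_a+e_b-e_ae_b\,1(s\in t)\qquad\text{for all }a,b .
\end{equation}

We now solve \eqref{e:slack}. It forces $\overline T_{ab}=u_{ab}$ whenever neither index is a middle one. The entries in rows $3s-1,3s$ outside the first column thus sum to
\[
(u_{3s,3m_2}-u_{3s-2,3m_2})-(u_{3s,1}-u_{3s-2,1})=0,
\]
so they all vanish. Likewise, columns $3t-1,3t$ vanish outside the first row. By \eqref{e:slack} the remaining entries of these rows and columns are
\[
(T_{3s-1,1},T_{3s,1})=(K+1-\chi_s,\,K+\chi_s),\qquad
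(T_{1,3t-1},T_{1,3t})=(3-\omega_t,\,2+\omega_t),
\]
with $\chi_s,\omega_t\in\{0,1\}$. It follows that
\begin{equation}\label{e:solution}
\overline T_{ab}=u_{ab}-e_a\chi_s-e_b\omega_t .
\end{equation}

Conversely, for any $\chi$ and $\omega$, formula \eqref{e:solution} defines a matrix with the rows and columns just described. Its other entries, those with $a\equiv b\equiv1\pmod3$, do not depend on $\chi,\omega$. They are nonnegative because $u_{ab}$ is positive and nondecreasing and $\lfloor\theta_{st}\rfloor$ has positive mixed differences. This matrix satisfies \eqref{e:slack} if and only if $\chi_s\omega_t=0$ whenever $s\in t$.

It remains to compare the weights. The total $|T|$ and the sums of the rows and columns with index $1$ modulo $3$ do not depend on $\chi,\omega$. Changing $\chi_s$ exchanges the contents of two row bands whose lengths are congruent modulo $p$, so it changes neither weight modulo $p$. Columns $3t-1,3t$ contribute to both weights a factor congruent to
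\[
\binom{-1}{3-\omega_t}\binom{5}{2+\omega_t}=-10\,(-1)^{\omega_t}.
\]
Let $T^0$ be the matrix with $\chi=0$ and $\omega=0$. Its weights are computable and invertible modulo $p$, since all its other bands have length $-1$ modulo $p$ and $(-1)_r=(-1)^rr!$. Summing first over $\omega$, we obtain
\[
\sum_{T\text{ accepted}}W(T)\equiv W(T^0)\sum_{\chi}\prod_{t}\big(1-1(\chi_s=0\text{ for both }s\in t)\big)=W(T^0)\,\vc\pmod p .
\]
The same holds for $W^\circ$. Together with \eqref{e:sums}, this proves Proposition~\ref{p:mod}.

For Corollary~\ref{c:const}, repeat the construction with $\phi_+(\lambda)=\lambda+z\sqrt\lambda$ and $\phi_-(\lambda)=\lambda-z\sqrt\lambda+1$, and omit the cut $\ell$. Relations \eqref{e:slopes}--\eqref{e:means} are unaffected. The test accepts when every count lies between the bounds
\[
\lambda\pm z\sqrt{\lambda(1-i/n)(1-j/n)}=\lambda\pm z\sqrt\lambda+O(Z^{-8}).
\]
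These increase in $i$ and $j$ on $[i_1,i_*]\times[j_1,j_*]$. The ceiling of the lower bound and the floor of the upper bound satisfy the conclusion of Proposition~\ref{p:quant} with the new $\phi_\pm$. The argument above used no other property of the surfaces on $I_1\times J$. \qed

\subsection{Proof of Proposition \ref{p:level}}

Multiplication by $\tau$ preserves the means in \eqref{e:means} and does not increase the bound in Fact~\ref{f:poisson}. We use only these quantities, so we suppress $\tau$ in the notation.

For $(i',j')\in I_1\times J$, the difference $N(i',j')-N(i_1,j_1)$ is a sum of two hypergeometric counts with total mean $O(Zm^8)$. Its variance is therefore $O(Zm^8)$. There are $O(m^2)$ such differences. By Chebyshev's inequality, the probability that one of them is further than $\varepsilon Z$ from its mean is $O(m^{10}/(\varepsilon^2Z))=o(1)$, for each fixed $\varepsilon>0$.

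By Proposition~\ref{p:quant}, the surfaces are $i'j'/n\pm zZ+o(Z)$. By Fact~\ref{f:poisson}, $(N(i_1,j_1)-i_1j_1/n)/Z$ is asymptotically standard normal. Furthermore, $P(N(\ell,j)\ne N(\ell,j_1))\le\ell(j_*-j_1)/n=o(1)$. Up to probability $o(1)$, the event in question is thus
\[
\{N(\ell,j_1)=0\}\cap\{|N(i_1,j_1)-i_1j_1/n|\le zZ\}.
\]
The first event has probability $e^{-\ell j_1/n}+o(1)$. Given this event, $N(i_1,j_1)$ is hypergeometric with population size $n-\ell$ and margins $i_1-\ell$ and $j_1$. Its mean differs from $i_1j_1/n$ by at most $\ell j_1/n<1$. By Fact~\ref{f:poisson}, the conditional probability of the second event tends to $2\Phi(z)-1=1-\eta$. \qed

\subsection{Proof of Proposition \ref{p:quant}}

For an integer $x$ put $w=(x+1/2-\lambda)/\sqrt\lambda$. By \citet{Cheng}, the Poisson distribution function with mean $\lambda$ takes at $x$ the value
\[
\Phi(w)+\frac{1-w^2}{6\sqrt\lambda}\,\Phi'(w)+O(1/\lambda),
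\]
uniformly in $x\ge0$. By Fact~\ref{f:poisson}, the same is true of $P(N(i,j)\le x)$. Suppose that $x+1=\phi_\pm(\lambda)+d$ with $|d|\le2$. Then $w=\pm z+\big((z^2-1)/6+d\big)/\sqrt\lambda$, and Taylor's formula gives
\[
P(N(i,j)\le x)=\Phi(\pm z)+\frac{d\,\Phi'(z)}{\sqrt\lambda}+O(1/\lambda).
\]

The quantile $U_{\eta'}$ is the least $x$ at which this probability is at least $1-\eta'/2$, and $L_{\eta'}$ is the least $x$ at which it exceeds $\eta'/2$. These two levels equal $\Phi(\pm z)+O(1/\lambda)$. Choose $C$ large, and then $\lambda_0$ so large that $\delta\le1$. For $x=\lfloor\phi_\pm(\lambda)+\delta\rfloor$ we have $\delta<d\le2$, and the probability is strictly above the level. For $x=\lfloor\phi_\pm(\lambda)-\delta\rfloor-1$ we have $-2\le d\le-\delta$, and it is strictly below. Both pairs of bounds follow. \qed

\end{document}
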